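# Deterministic Value Querying with Nearly Optimal Additive Error for Submodular Set Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular set functions model diminishing returns in auctions, combinatorial optimization and machine learning. Their values are often expensive to obtain, so one wants a short list of subsets whose values nearly determine the function. We study the smallest average additive error that $t$ deterministic value queries can guarantee for submodular functions on $n$ elements with values in $[0,1]$. We show that it lies between $c/\sqrt{\log t}$ and $C\sqrt{\log(n/\log t)/\log t}$.

The paper has three parts: (i) a single family of $n^{O(1/\varepsilon^2)}$ subsets, fixed in advance, from which every such function is recovered with error $\varepsilon$, whereas the best previous bound, even for the mean of the function, was $n^{O(\varepsilon^{-4}\log(1/\varepsilon))}$; (ii) a $2^{\Omega(1/\varepsilon^2)}$ lower bound for adaptive queries, which shows that the power of $\varepsilon$ is optimal; and (iii) a proof that for XOS functions the error stalls at $1/4$.

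## 1 Introduction

Set functions arise whenever the worth of a group differs from the sum of its members' worths. Bundles of goods, coalitions of players and feature sets of a model are standard examples. A function on $n$ elements has $2^n$ values, and obtaining one may mean questioning a bidder or retraining a model. Most values must therefore be inferred from structure. The usual assumptions form the complement-free hierarchy of submodular, fractionally subadditive (XOS) and subadditive functions [13].

Inference with multiplicative error is costly throughout this hierarchy. Polynomially many value queries approximate a monotone submodular function everywhere only within a factor $\tilde\Theta(\sqrt n)$ [11, 16]. Polynomial factors persist in the PMAC model [3], and for subadditive functions deterministic queries cannot beat $n^{1-\epsilon}$ [2]. Additive error, averaged over all subsets, behaves much better. Randomized algorithms learn submodular functions to any constant error [12, 6, 8], and $2^{\tilde O(\varepsilon^{-4/5})}\log n$ random examples suffice [10]. The known query lower bounds are $2^{\Omega(\varepsilon^{-2/3})}$ for the $\ell_1$-error [8] and $2^{\Omega(\varepsilon^{-4/5})}$ for the $\ell_2$-error [10]. These algorithms are correct with high probability, but the values they have seen may also fit a very different submodular function.

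Černý, Sychrovský, Úradník and Černý [4] ask for additive guarantees that follow from the queried values alone. A *principal* chooses subsets, offline or online, to reduce the *divergence* between the upper and lower completions of the known values. Their algorithms rely on exhaustive search, greedy search or reinforcement learning, and they do not determine what error a given budget can buy. We take up the worst-case form of their question:

> *How small an average additive error can $t$ deterministic value queries guarantee, and which subsets achieve it?*

The closest earlier work is by Adamczyk, Ueltzen and Vondrák [1], following Chekuri, Ueltzen and Vondrák [5]. They construct a distribution on $n^{O(\varepsilon^{-4}\log(1/\varepsilon))}$ subsets that preserves the mean of every nonnegative submodular function within a factor $1-\varepsilon$. They also show that polynomially many independent random subsets do not have this property. Combined with a structural theorem of [8], their distribution already yields a deterministic learner with the same exponent. The fourth power comes from Gaussian rounding of vectors with inner products at most $\eta$. That rounding uses dimension about $\eta^{-2}\log n$ and leaves a bias of size $\sqrt\eta$ common to all elements.

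We show that the right power of $1/\varepsilon$ is two. The upper bound uses the distribution of [1] recursively, mostly at constant accuracy, to *partition* the ground set into about $\varepsilon^{-2}$ parts. Each part is then kept or discarded by a fair coin. Giving buckets of coordinates independent seeds is a familiar device in pseudorandomness [14]. The difficulty here is that the function may depend on the buckets in any way that submodularity allows. We overcome it by observing that, once both sides of a split have been replaced by product distributions, the expected value is a submodular function *of the split*. The split can then be replaced too, and the biases of the parts average out.

The same argument shrinks the universal families for submodular maximization of [1] from $n^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ sets to $n^{O(1/\varepsilon)}$. Our lower bound shows in addition that deterministic learning is strictly harder than randomized learning.

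## 2 Preliminaries and Problem Formulation

Let $N=\{1,\dots,n\}$, and let $\log$ denote the binary logarithm. For a finite set $P$ and $p\in[0,1]$, the random set $P(p)$ contains each element of $P$ independently with probability $p$. If $p$ is itself random, it is drawn first. Norms are normalized:
$$\|f\|_q=\big(\mathbb E\,|f(N(\tfrac12))|^q\big)^{1/q}.$$
Thus $\|f-g\|_1$ is the total additive error divided by $2^n$, and $\|\cdot\|_1\le\|\cdot\|_2$.

**Definition 1.** A function $f\colon2^N\to\mathbb R$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. It is *XOS* if it is a maximum of nonnegative additive functions. We write $\mathbb{SM}^n$ and $\mathbb{XOS}^n$ for the functions of these two kinds with values in $[0,1]$.

Functions in $\mathbb{SM}^n$ need not be monotone. Up to scaling and shifting, the class contains the SCMM functions studied in [4].

**Definition 2 ([4]).** Let $\mathbb C^n$ be a class, $f\in\mathbb C^n$ and $\mathcal K\subseteq2^N$. An *extension* of $(f,\mathcal K)$ is a function in $\mathbb C^n$ that agrees with $f$ on $\mathcal K$. Let $\overline f_{\mathcal K}$ and $\underline f_{\mathcal K}$ be the pointwise supremum and infimum of all extensions. The *divergence* is $\Delta_f(\mathcal K)=\|\overline f_{\mathcal K}-\underline f_{\mathcal K}\|_1$.

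**Definition 3 (Worst-Case Value Querying).** A deterministic principal queries at most $t$ values of an unknown $f\in\mathbb C^n$ and outputs a function $\hat f$. An *offline* principal fixes all queries in advance. An *online* principal may choose each query after seeing the earlier answers. We write $e^{\rm off}(\mathbb C^n,t)$ and $e^{\rm on}(\mathbb C^n,t)$ for the infimum of $\sup_{f}\|f-\hat f\|_1$ over principals of each kind.

We assume no prior, so our upper bounds hold under every prior. The main result is the following.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, whenever $2\le t\le2^{n/16}$,*
$$\frac{c}{\sqrt{\log t}}\ \le\ e^{\rm on}(\mathbb{SM}^n,t)\ \le\ e^{\rm off}(\mathbb{SM}^n,t)\ \le\ C\sqrt{\frac{\log(n/\log t)}{\log t}}.$$
*The upper bound also holds for the $\ell_2$-error. The lower bound also holds for monotone functions.*

The two sides differ by a factor $O(\sqrt{\log n})$ at most. For $t=2^{\Theta(n)}$ in the stated range they match, and the error is $\Theta(1/\sqrt n)$. All proofs are in Appendix A.

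## 3 Small-Support Distributions for Submodular Functions

In this section we build a distribution with small support that preserves the mean of every submodular function.

### 3.1 The base distribution

We use the following result as a black box.

**Fact 1 ([1, Theorem 1.2]).** *For $m\ge2$ and $\delta\in(0,\frac12]$ there is a distribution $\mathcal D$, supported on $m^{O(\delta^{-4}\log(1/\delta))}$ subsets of an $m$-element set $P$, such that every nonnegative submodular $g$ satisfies*
$$(1-\delta)\,\mathbb E\,g(P(\tfrac12))\le\mathbb E_{Y\sim\mathcal D}\,g(Y)\le\mathbb E\,g(P(\tfrac12)).$$

The loss $\delta$ can be restated as a random bias shared by all elements. Let $B_\delta$ equal $\frac12$ with probability $1-\delta$, and each of $0$ and $1$ with probability $\delta/2$.

**Lemma 1.** *There is an absolute constant $A$ such that, for every finite set $P$ and $\delta\in(0,\frac12]$, some distribution $\mathcal D(P,\delta)$ on at most $(|P|+1)^{A\delta^{-5}}$ subsets of $P$ satisfies*
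$$\mathbb E_{Y\sim\mathcal D(P,\delta)}\,g(Y)\ \ge\ \mathbb E\,g(P(B_\delta))$$
*for every submodular $g\colon2^P\to\mathbb R$.*

### 3.2 Recursive splitting

Put $\delta_h=1/(2h^2)$.

> **Algorithm 1: Split$(P,h)$**
>
> 1. If $h=0$, return $P$ or $\emptyset$, each with probability $\frac12$.
> 2. Otherwise draw $Y\sim\mathcal D(P,\delta_h)$.
> 3. Return $\mathrm{Split}(Y,h-1)\cup\mathrm{Split}(P\setminus Y,h-1)$, with independent randomness in the two calls.

To track the bias, let $\Pi_0$ be uniform on $\{0,1\}$ and let
$$\Pi_h=B_{\delta_h}\Pi'+(1-B_{\delta_h})\Pi'',$$
where $\Pi'$ and $\Pi''$ are copies of $\Pi_{h-1}$ and the three variables on the right are independent. The law of $\Pi_h$ does not depend on $P$.

**Proposition 1.** *For every finite $P$, every $h\ge0$ and every submodular $g\colon2^P\to\mathbb R$,*
$$\mathbb E\,g(P(\Pi_h))\ \le\ \mathbb E\,g(\mathrm{Split}(P,h))\ \le\ \mathbb E\,g(P(\tfrac12)).$$

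Each level of the recursion roughly halves the variance of the bias and doubles the logarithm of the support size. Accurate base distributions are used only near the root, where there are few calls.

**Proposition 2.** *We have $\mathbb E\,\Pi_h=\frac12$ and $\operatorname{Var}\Pi_h\le2^{-h}$. The support of $\mathrm{Split}(N,h)$ has size $(2+n/2^h)^{O(2^h)}$.*

Together, the two propositions improve the exponents in both Theorem 1.1 and Theorem 1.2 of [1].

**Theorem 2.** *Let $\varepsilon\in(0,1)$.*

1. *There is a distribution $\mathcal D$ on $(2+\varepsilon^2n)^{O(1/\varepsilon^2)}$ subsets of $N$ such that every nonnegative submodular $f$ satisfies*
$$(1-\varepsilon)\,\mathbb E f(N(\tfrac12))\le\mathbb E_{S\sim\mathcal D}f(S)\le\mathbb E f(N(\tfrac12)).$$
2. *There is a family of $(2+\varepsilon n)^{O(1/\varepsilon)}$ subsets of $N$ that contains, for every nonnegative submodular $f$, a set of value at least $(\frac14-\varepsilon)\max_Sf(S)$.*

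## 4 Computing Nearly Optimal Subsets to Query

### 4.1 Offline algorithm

A *subcube of codimension* $|J|$ is a family $Q=\{S:S\cap J=I\}$, where $I\subseteq J\subseteq N$. A decision tree of depth $r$ partitions $2^N$ into subcubes of codimension at most $r$. To pass from means to whole functions we use a theorem of Feldman, Kothari and Vondrák.

**Fact 2 ([8]).** *Every $f\in\mathbb{SM}^n$ is within $\ell_2$-distance $\alpha$ of a decision tree of depth $O(1/\alpha^2)$ with real constants at its leaves.*

Given $\varepsilon\in(0,1)$, put $\alpha=\varepsilon/4$. Let $r=O(1/\varepsilon^2)$ be the depth bound of Fact 2, enlarged if necessary so that $r\ge1/\varepsilon^2$. Let $\mathcal D$ be the distribution of Theorem 2(1) with accuracy $\alpha$.

> **Algorithm 2: Offline Split**
>
> 1. Query $(S\setminus J)\cup I$ for all $S\in\operatorname{supp}\mathcal D$, all $J$ with $|J|\le2r$, and all $I\subseteq J$. Call this family $\mathcal K_\varepsilon$.
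> 2. For every subcube $Q=\{S:S\cap J=I\}$ with $|J|\le2r$, compute $a(Q)=\mathbb E_{S\sim\mathcal D}f((S\setminus J)\cup I)$. For a tree $\mathcal T$, let $a_{\mathcal T}$ be the function equal to $a(Q)$ on each leaf $Q$.
> 3. Define the *score* of a tree $\mathcal T$ of depth at most $r$ as $\max_{\mathcal T'}\|a_{\mathcal T'}-a_{\mathcal T}\|_2$. Here $\mathcal T'$ ranges over all ways of attaching a tree of depth at most $r$ to each leaf of $\mathcal T$.
> 4. Return $\hat f=a_{\mathcal T}$ for a tree of minimum score.

**Proposition 3.** *The family $\mathcal K_\varepsilon$ has size $(2+\varepsilon^2n)^{O(1/\varepsilon^2)}$, and Algorithm 2 achieves $\|f-\hat f\|_2\le\varepsilon$ for every $f\in\mathbb{SM}^n$. Given $\mathcal D$ as a table, it uses a number of arithmetic operations polynomial in $n$ and in this size bound.*

In particular, any two $\mathbb{SM}^n$-extensions of $(f,\mathcal K_\varepsilon)$ are within distance $2\varepsilon$ of each other.

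### 4.2 Online algorithms

Adaptivity cannot improve the power of $\varepsilon$. There is a single symmetric function that no small family pins down, even a family chosen with full knowledge of the function.

**Proposition 4.** *There is an absolute constant $c_0>0$ with the following property. For $2\le t\le2^{n/16}$ there is a monotone $f\in\mathbb{SM}^n$, depending only on $|S|$, such that for every $\mathcal K$ with $|\mathcal K|\le t$, some monotone $\mathbb{SM}^n$-extension $g$ of $(f,\mathcal K)$ satisfies*
$$g\ge f\qquad\text{and}\qquad\|g-f\|_1\ge c_0/\sqrt{\log t}.$$

Since $g\ge f$, the means of the two functions differ by the same amount. Estimating the mean deterministically within $\varepsilon$ therefore takes $2^{\Omega(\min\{\varepsilon^{-2},n\})}$ queries for small $\varepsilon$, and the same bound applies to the support in Theorem 2(1). As in [15], the proof builds submodular functions from smooth functions with nonpositive mixed derivatives.

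## 5 Limits for XOS Functions and for the Divergence

One step up the hierarchy, the error no longer tends to zero. Querying only the largest subsets is then asymptotically optimal among all subexponential strategies.

**Proposition 5.** *If $\log t=o(n)$, then $e^{\rm on}(\mathbb{XOS}^n,t)\ge\frac14-o(1)$. For every $\varepsilon>0$ there is a $d$, independent of $n$, such that querying the sets of size at least $n-d$ achieves error at most $\frac14+\varepsilon$ on $\mathbb{XOS}^n$.*

The guarantee of Proposition 3 is also invisible to the divergence, because the two completions may be attained by a different extension at every set.

**Proposition 6.** *Let $n$ be even, $f(S)=\min\{2|S|/n,1\}$ and $\log t=o(n)$. In the class $\mathbb{SM}^n$, every $\mathcal K$ with $|\mathcal K|\le t$ has $\Delta_f(\mathcal K)\ge\frac12-o(1)$.*

For fixed $\varepsilon$, all extensions of this $(f,\mathcal K_\varepsilon)$ lie within $2\varepsilon$ of each other, while the divergence remains at least $\frac12-o(1)$.

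## 6 Conclusion

With $t$ deterministic value queries, the best average additive error for submodular functions is $1/\sqrt{\log t}$, up to a factor $O(\sqrt{\log n})$. One offline family attains this rate for all functions at once, and no comparable guarantee exists for XOS functions. The results are asymptotic, and we have not optimized the constants. We leave open the base of the exponential: the optimal budget lies between $2^{\Omega(1/\varepsilon^2)}$ and $(2+\varepsilon^2n)^{O(1/\varepsilon^2)}$ for small $\varepsilon\ge n^{-1/2}$.

## References

1. M. Adamczyk, R. Ueltzen, J. Vondrák. Optimal universal sets for submodular functions. arXiv:2611.23637, 2026.
2. A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, T. Roughgarden. Sketching valuation functions. SODA 2012.
3. M.-F. Balcan, N. Harvey. Learning submodular functions. STOC 2011.
4. M. Černý, D. Sychrovský, F. Úradník, J. Černý. Active value querying to minimize additive error in subadditive set function learning. arXiv:2602.23529, 2026.
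5. C. Chekuri, R. Ueltzen, J. Vondrák. Universal set families for maximization of nonnegative submodular and XOS functions. arXiv:2609.19528, 2026.
6. M. Cheraghchi, A. Klivans, P. Kothari, H. Lee. Submodular functions are noise stable. SODA 2012.
7. U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. SIAM J. Comput. 40(4), 2011.
8. V. Feldman, P. Kothari, J. Vondrák. Representation, approximation and learning of submodular functions using low-rank decision trees. COLT 2013.
9. V. Feldman, J. Vondrák. Optimal bounds on approximation of submodular and XOS functions by juntas. FOCS 2013.
10. V. Feldman, J. Vondrák. Tight bounds on low-degree spectral concentration of submodular and XOS functions. FOCS 2015.
11. M. Goemans, N. Harvey, S. Iwata, V. Mirrokni. Approximating submodular functions everywhere. SODA 2009.
12. A. Gupta, M. Hardt, A. Roth, J. Ullman. Privately releasing conjunctions and the statistical query barrier. STOC 2011.
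13. B. Lehmann, D. Lehmann, N. Nisan. Combinatorial auctions with decreasing marginal utilities. EC 2001.
14. R. Meka, D. Zuckerman. Pseudorandom generators for polynomial threshold functions. STOC 2010.
15. V. Mirrokni, M. Schapira, J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC 2008.
16. Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. FOCS 2008.

## A Proofs of Results

We use the standard fact that $p\mapsto\mathbb E\,g(P(p))$ is concave when $g$ is submodular. Indeed, the multilinear extension of $g$ has zero pure second derivatives and nonpositive mixed ones.

### A.1 Small-support distributions

**Proof of Lemma 1.** If $|P|\le1$, the uniform distribution gives equality. Otherwise let $P=\{1,\dots,m\}$ and take $\mathcal D$ from Fact 1. Its support has the required size. Applying the upper inequality of Fact 1 to the indicators of $i\in S$ and of $i\notin S$ shows that $\Pr[i\in Y]=\frac12$.

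Write $[i]=\{1,\dots,i\}$ and define
$$\ell(S)=g(\emptyset)+\sum_{i\in S}\big(g([i])-g([i-1])\big).$$
For $i\in S$, submodularity gives
$$g(S\cap[i])-g(S\cap[i-1])\ge g([i])-g([i-1]).$$
Summing over $i\in S$ shows that $g\ge\ell$. So $g-\ell$ is nonnegative and submodular, and it vanishes at $\emptyset$ and at $P$. By Fact 1,
$$\mathbb E\,(g-\ell)(Y)\ \ge\ (1-\delta)\,\mathbb E\,(g-\ell)(P(\tfrac12))\ =\ \mathbb E\,(g-\ell)(P(B_\delta)).$$
Both $Y$ and $P(B_\delta)$ contain each element with probability $\frac12$, so $\ell$ has the same mean under both. Adding this mean proves the lemma. ∎

**Proof of Proposition 1.** We use induction on $h$, for all $P$ and $g$ at once. For $h=0$ the left inequality is an equality, and the right one follows from concavity.

Let $h\ge1$. For $a,b\in[0,1]$ and $Y\subseteq P$, define
$$G_{a,b}(Y)=\mathbb E\,g\big(Y(a)\cup(P\setminus Y)(b)\big),$$
where the two random sets are independent.

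*Step 1: replacing the recursive calls.* Fix $Y$. Let $X'\subseteq Y$ and $X''\subseteq P\setminus Y$ be the independent outputs of the two calls.

For every value of $X''$, the function $Z\mapsto g(Z\cup X'')$ is submodular on $2^Y$. By induction, replacing $X'$ by $Y(\Pi')$ cannot increase the expectation. We then condition on $Y(\Pi')$ and replace $X''$ by $(P\setminus Y)(\Pi'')$ in the same way. Likewise, replacing the two outputs by $Y(\frac12)$ and $(P\setminus Y)(\frac12)$ cannot decrease the expectation. Hence
$$\mathbb E_{\Pi',\Pi''}\,G_{\Pi',\Pi''}(Y)\ \le\ \mathbb E\,[\,g(X'\cup X'')\mid Y\,]\ \le\ G_{\frac12,\frac12}(Y)=\mathbb E\,g(P(\tfrac12)).\tag{1}$$
This proves the right inequality of the proposition.

*Step 2: $G_{a,b}$ is submodular.* Suppose that $a\ge b$. Draw independent uniform $U_i\in[0,1]$ for $i\in P$, and put $L=\{i:U_i\le b\}$ and $H=\{i:U_i\le a\}$. Then
$$G_{a,b}(Y)=\mathbb E\,g\big(L\cup(Y\cap H)\big).$$
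The map $Y\mapsto L\cup(Y\cap H)$ preserves unions and intersections. So $G_{a,b}$ is an average of submodular functions.

If $a<b$, then $G_{a,b}(Y)=G_{b,a}(P\setminus Y)$, and complementing the argument preserves submodularity.

*Step 3: replacing the split.* The law of $(\Pi',\Pi'')$ in (1) does not depend on $Y$. We may therefore average (1) over $Y$ and exchange the two expectations. For fixed $(a,b)$, Step 2 and Lemma 1 give, with $B=B_{\delta_h}$,
$$\mathbb E_Y\,G_{a,b}(Y)\ \ge\ \mathbb E\,G_{a,b}(P(B))\ =\ \mathbb E\,g\big(P(Ba+(1-B)b)\big).$$
For the equality, condition on $B$. Each element then independently chooses a side and is kept with probability $a$ or $b$ accordingly.

Averaging over $(a,b)=(\Pi',\Pi'')$ turns the right-hand side into $\mathbb E\,g(P(\Pi_h))$, as required. ∎

**Proof of Proposition 2.** With $B=B_{\delta_h}$,
$$\Pi_h-\tfrac12=B(\Pi'-\tfrac12)+(1-B)(\Pi''-\tfrac12).$$
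By induction and independence, the mean of this expression is zero and the cross term of its square has mean zero. Thus
$$\operatorname{Var}\Pi_h=\mathbb E\,[B^2+(1-B)^2]\,\operatorname{Var}\Pi_{h-1}=\frac{1+\delta_h}{2}\operatorname{Var}\Pi_{h-1}.$$
Since $\operatorname{Var}\Pi_0=\frac14$ and $\prod_j(1+\delta_j)\le e^{\pi^2/12}<4$, we obtain $\operatorname{Var}\Pi_h\le2^{-h}$.

For the support, define for real $m\ge0$
$$\Lambda_h(m)=2^h+\sum_{j=1}^hA\,\delta_j^{-5}\,2^{h-j}\log\Big(1+\frac m{2^{h-j}}\Big).$$
This function is concave in $m$, and
$$\Lambda_h(m)=A\delta_h^{-5}\log(1+m)+2\Lambda_{h-1}(m/2).$$

We claim that $\mathrm{Split}(P,h)$ has at most $2^{\Lambda_h(|P|)}$ outcomes. This is clear for $h=0$. For $h\ge1$ and a fixed $Y$, induction and concavity bound the logarithm of the number of outcomes by
$$\Lambda_{h-1}(|Y|)+\Lambda_{h-1}(|P\setminus Y|)\le2\Lambda_{h-1}(|P|/2).$$
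Lemma 1 bounds the number of choices of $Y$, and the claim follows.

Finally, $\log(1+2^jn/2^h)\le(j+1)\log(2+n/2^h)$. Therefore
$$\Lambda_h(n)\le2^h\log(2+n/2^h)\Big(1+32A\sum_{j\ge1}j^{10}(j+1)2^{-j}\Big),$$
and the series converges. ∎

**Proof of Theorem 2.** Let $\varphi(p)=\mathbb Ef(N(p))$.

(1) Since $\varphi$ is concave and nonnegative on $[0,1]$, we have $\varphi(p)\ge(1-2|p-\frac12|)\,\varphi(\frac12)$. Proposition 2 gives $\mathbb E|\Pi_h-\frac12|\le2^{-h/2}$. By Proposition 1,
$$(1-2\cdot2^{-h/2})\,\varphi(\tfrac12)\le\mathbb Ef(\mathrm{Split}(N,h))\le\varphi(\tfrac12).$$
Take the least $h$ with $2^h\ge4/\varepsilon^2$.

(2) Every nonnegative submodular $f$ satisfies $\varphi(p)\ge p(1-p)\max f$ ([7]; see [1, Lemma 2.1]). Also
$$\mathbb E\,\Pi_h(1-\Pi_h)=\tfrac14-\operatorname{Var}\Pi_h\ge\tfrac14-2^{-h}.$$
Take the support of $\mathrm{Split}(N,h)$ for the least $h$ with $2^h\ge1/\varepsilon$, and apply Proposition 1.

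In both parts the size bound follows from Proposition 2. ∎

### A.2 The offline algorithm

**Proof of Proposition 3.** The number of subcubes of codimension at most $2r$ is at most
$$2^{2r}\binom{n+2r}{2r}\le\big(2e(1+n/2r)\big)^{2r}=(2+\varepsilon^2n)^{O(1/\varepsilon^2)}.$$
Multiplying by $|\operatorname{supp}\mathcal D|$ gives the bound on $|\mathcal K_\varepsilon|$.

For a tree $\mathcal T$, let $f_{\mathcal T}$ equal the average of $f$ on each leaf. This is the orthogonal projection of $f$ onto the functions that are constant on the leaves.

The function $S\mapsto f((S\setminus J)\cup I)$ lies in $\mathbb{SM}^n$, and its mean is the average of $f$ on the corresponding subcube. So by Theorem 2(1), every tree $\mathcal T$ of depth at most $2r$ satisfies
$$0\le f_{\mathcal T}-a_{\mathcal T}\le\alpha\quad\text{pointwise}.\tag{2}$$

By Fact 2, some tree $\mathcal T^*$ of depth at most $r$ has $\|f-f_{\mathcal T^*}\|_2\le\alpha$. Every $\mathcal T'$ whose partition refines that of $\mathcal T^*$ satisfies
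$$\|f-f_{\mathcal T'}\|_2^2+\|f_{\mathcal T'}-f_{\mathcal T^*}\|_2^2=\|f-f_{\mathcal T^*}\|_2^2\le\alpha^2.\tag{3}$$
By (2), $a_{\mathcal T'}-a_{\mathcal T^*}$ differs from $f_{\mathcal T'}-f_{\mathcal T^*}$ by at most $\alpha$ pointwise. Hence $\mathcal T^*$ has score at most $2\alpha$, and so does the tree $\mathcal T$ chosen by the algorithm.

Attach $\mathcal T^*$ to every leaf of $\mathcal T$, skipping elements that have already been tested. The resulting tree $\mathcal T'$ refines $\mathcal T^*$. By (3), (2) and the bound on the score,
$$\|f-a_{\mathcal T}\|_2\le\|f-f_{\mathcal T'}\|_2+\|f_{\mathcal T'}-a_{\mathcal T'}\|_2+\|a_{\mathcal T'}-a_{\mathcal T}\|_2\le4\alpha=\varepsilon.$$

It remains to bound the running time. For a subcube $Q$ of codimension at most $r$, let $W(Q)$ be the maximum of
$$\sum_{\text{leaves }Q'}2^{-n}|Q'|\,\big(a(Q')-a(Q)\big)^2$$
over trees of depth at most $r$ rooted at $Q$. Dynamic programming over the subcubes of $Q$ computes $W(Q)$, since at each subcube we either stop or test one of at most $n$ elements. The squared score of a tree is the sum of $W$ over its leaves, and a second dynamic program of the same form minimizes it. ∎

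### A.3 The online lower bound

**Proof of Proposition 4.** Put $\lambda=\log t\in[1,n/16]$ and $w=1/(2\sqrt\lambda)\le\frac12$. Identify sets with their indicator vectors, and for $x\in[0,1]^n$ let $u(x)=\frac1n\sum_ix_i-\frac12$.

*The function $f$.* Let $\rho(u)=2u-\sqrt{u^2+w^2}$. Then $\rho'\ge1$ and $\rho''<0$ everywhere, and
$$\rho''(u)=-\frac{w^2}{(u^2+w^2)^{3/2}}\le-\frac1{3w}\qquad\text{for }|u|\le w.\tag{4}$$
Define $f(x)=\frac12\big(\rho(u(x))-\rho(-\frac12)\big)$. Its restriction to sets is monotone and submodular, with $f(\emptyset)=0$ and $f(N)=1$.

*A smooth distance to $\mathcal K$.* We may assume that $\mathcal K\ne\emptyset$. For $T\in\mathcal K$ let
$$d_T(x)=\frac1n\Big(\sum_{i\in T}(1-x_i)+\sum_{i\notin T}x_i\Big).$$
With $\beta=8\lambda=2/w^2$, put
$$D(x)=-\frac1\beta\ln\sum_{T\in\mathcal K}e^{-\beta d_T(x)}.$$
Since $\ln|\mathcal K|\le\lambda$,
$$\min_Td_T-\tfrac18\le D\le\min_Td_T.\tag{5}$$

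Give $T$ probability proportional to $e^{-\beta d_T(x)}$. Then $\partial_iD$ is the mean of $\partial_id_T=\pm1/n$, and $\partial_i\partial_jD=-\beta\operatorname{Cov}(\partial_id_T,\partial_jd_T)$. So $|\partial_iD|\le1/n$ and $|\partial_i\partial_jD|\le\beta/n^2$.

*The extension $g$.* Fix twice continuously differentiable functions $\chi,\psi\colon\mathbb R\to[0,1]$ such that

- $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[\frac18,\infty)$;
- $\psi=1$ on $[-\frac12,\frac12]$ and $\psi=0$ outside $(-1,1)$.

Let the absolute constant $M\ge1$ bound their first two derivatives in absolute value. Define
$$b(x)=w\,\psi(u(x)/w)\,\chi(D(x)),\qquad\kappa=\frac1{15M^2},\qquad g=f+\frac\kappa2\,b.$$
The product rule gives $|\partial_ib|\le2M/n$ and
$$n^2|\partial_i\partial_jb|\le\frac Mw+2M^2+wM(1+\beta)\le\frac{5M^2}{w}.$$

Where $|u|\le w$, this bound and (4) give $\partial_i\partial_jg\le0$. Where $|u|>w$, the function $b$ vanishes locally, so again $\partial_i\partial_jg\le0$. Integrating over the two-dimensional faces of the cube shows that $g$ is submodular on sets.

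Moreover $\partial_ig\ge(1-2M\kappa)/(2n)>0$, so $g$ is monotone. Since $b$ vanishes at $\emptyset$ and at $N$, the values of $g$ lie in $[0,1]$. By (5), $D\le0$ on $\mathcal K$, so $g=f$ there. Clearly $g\ge f$.

*The distance.* Let $R=N(\frac12)$. Chebyshev's inequality gives
$$\Pr[|u(R)|>w/2]\le4\lambda/n\le\tfrac14.$$
Since $n\ge16$, Hoeffding's inequality and a union bound give
$$\Pr\big[\min_Td_T(R)<\tfrac14\big]\le te^{-n/8}\le(2/e^2)^{n/16}<0.28.$$
With probability at least $\frac13$ neither event occurs, and then $b(R)=w$ by (5). Therefore
$$\|g-f\|_1\ge\frac{\kappa w}6=\frac{\kappa}{12\sqrt\lambda}.\qquad∎$$

**Proof of Theorem 1.** For the lower bound, run an online principal on the function $f$ of Proposition 4, and let $\mathcal K$ be its queries. On the extension $g$ it receives the same answers and returns the same output. Its error on one of $f$ and $g$ is thus at least $c_0/(2\sqrt{\log t})$.

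For the upper bound, write the size bound of Proposition 3 as $(2+\varepsilon^2n)^{C_1/\varepsilon^2}$. Put $\lambda=\log t$ and $z=n/\lambda\ge16$, and set $\varepsilon^2=C^2(\log z)/\lambda$ with $C\ge1$. If $\varepsilon\ge1$, the output $\hat f=0$ suffices. Otherwise
$$\log|\mathcal K_\varepsilon|\le\frac{C_1\lambda}{C^2\log z}\log(2+C^2z\log z)\le\frac{C_1(3+2\log C)}{C^2}\,\lambda.$$
This is at most $\lambda$ for a large enough absolute constant $C$. ∎

### A.4 XOS functions and the divergence

In both proofs let $R=N(\frac12)$ and $\gamma=\sqrt{\ln(n(t+1))/(2n)}=o(1)$. By Hoeffding's inequality, for any fixed family of at most $t+1$ sets, with probability at least $1-1/n$ all of its members $T$ satisfy
$$|T\cap R|\le|T|/2+\gamma n.\tag{6}$$

**Proof of Proposition 5.** For the lower bound, take $n$ large enough that $\gamma\le\frac12$, and let
$$f(S)=\frac{\min\{2|S|,\ |S|+2\gamma n\}}{(1+2\gamma)n},\qquad a_R(S)=\frac{2|S\cap R|}{(1+2\gamma)n}.$$
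The function $f$ is monotone and submodular with $f(\emptyset)=0$ and $f(N)=1$, so $f\in\mathbb{XOS}^n$ [13].

Let $\mathcal K$ be the principal's queries on $f$. Call $R$ *good* if (6) holds on $\mathcal K\cup\{N\}$. For good $R$ we have $a_R\le f$ on these sets. Hence the maximum $g$ of $f$ and all good $a_R$ lies in $\mathbb{XOS}^n$ and agrees with $f$ on $\mathcal K$. Every good $R$ satisfies
$$g(R)-f(R)\ge\frac{|R|/n-2\gamma}{1+2\gamma}.$$
So $\|g-f\|_1\ge\frac12-o(1)$, and the error on one of $f$ and $g$ is at least $\frac14-o(1)$.

For the upper bound we use a theorem of Feldman and Vondrák [9]: every $f\in\mathbb{XOS}^n$ is within $\ell_2$-distance $\varepsilon$ of a function that depends only on a set $J$ of at most $d=2^{O(1/\varepsilon^2)}$ elements. Let $f_J(S)$ be the average of $f$ over the sets that agree with $S$ on $J$. Then $\|f-f_J\|_2\le\varepsilon$.

The principal outputs $\frac34v$, where
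$$v(S)=\min\{f(T):T\supseteq S,\ |T|\ge n-d\}.$$
Monotonicity gives $f\le v$. For any $X\subseteq N\setminus J$, the sets $(S\cap J)\cup X$ and $(S\cap J)\cup((N\setminus J)\setminus X)$ have union $S\cup(N\setminus J)$. Applying subadditivity and averaging over $X$ gives $v(S)\le2f_J(S)$. Therefore
$$|f-\tfrac34v|\le\tfrac14v+\max\{\tfrac12v-f,0\}\le\tfrac14+|f_J-f|$$
pointwise, and the error is at most $\frac14+\varepsilon$. ∎

**Proof of Proposition 6.** We use the hidden-set functions of [11, 16]. For each $T\in\mathcal K$ fix $T'\subseteq T$ with $|T'|=\min\{|T|,n/2\}$, so that $f(T')=f(T)$. Call $R$ *good* if (6) holds for all these sets $T'$. Define
$$f_R(S)=\frac2n\min\Big\{\frac n2,\ |S\setminus R|+\min\{|S\cap R|,\ n/4+\gamma n\}\Big\}.$$
This is a truncation of a monotone submodular function, so $f_R\in\mathbb{SM}^n$. Also $f_R\le f$.

If $R$ is good, then $f_R(T)\ge f_R(T')=f(T')=f(T)$ for all $T\in\mathcal K$. So $f_R$ is an extension of $(f,\mathcal K)$, and
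$$\overline f_{\mathcal K}(R)-\underline f_{\mathcal K}(R)\ge f(R)-f_R(R)\ge\min\{2|R|/n,1\}-\tfrac12-2\gamma.$$
Averaging over $R$ gives $\Delta_f(\mathcal K)\ge\frac12-o(1)$. ∎
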